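# Exact Learning of Weighted Graphs of Nearly Linear Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the degrees of a weighted graph can be before composite queries stop improving on exhaustive search. In the model of Goodrich, Liu, and Panageas, the graph is arbitrary, its weights are independent Pareto variables, and each query may be restricted to the edges above a weight threshold. Their bound is subquadratic for maximum degree $D$ up to about $n^{1/6}$. With unit weights, no algorithm is subquadratic once $D$ reaches $2\sqrt n$. We show that random weights remove this barrier: every graph can be learned with $\tilde O(n^2(D/n)^c)$ queries, for a constant $c>0$. This is $o(n^2)$ up to degree $n/\operatorname{polylog}(n)$, which is the largest possible range apart from the logarithms. If the degrees are within a constant factor of one another, then $\tilde O(m+n^{7/4})$ queries suffice for a graph with $m$ edges. For $m\ge n^{7/4}$ this is optimal, up to logarithms, on every such graph.

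**Keywords:** exact learning, graph reconstruction, composite queries, random weights

## 1 Introduction

In graph reconstruction, a learner knows the $n$ vertices of a graph and must discover its edges by questioning an oracle. The problem models tasks such as mapping a network from delay measurements; see, e.g., [1, 3, 6, 7]. Testing every pair always works, so a basic question about an oracle is when it allows $o(n^2)$ queries. For distance oracles, the answer depends on the maximum degree $D$. An unweighted graph of degree $2\sqrt n$ can have diameter two. Adding an edge to such a graph changes a single distance, and finding that edge takes $\Omega(n^2)$ queries.

Goodrich, Liu, and Panageas [2] introduced *composite queries* for weighted graphs, and proved that $\tilde O(D^3n^{3/2})$ of them suffice when the weights follow a Pareto distribution. (The notation $\tilde O$ hides polylogarithmic factors in $n$.) They note that an assumption $D=o(n)$ is needed. The range between $n^{1/6}$ and $n$ suggests two questions:

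- Does the barrier at degree $\sqrt n$ persist in this model, or can weights make a graph *easier* to learn?
- Can a dense graph be learned with about as many queries as it has edges?

We show that the barrier moves all the way to nearly linear degree. We also answer the second question positively for sufficiently dense, nearly regular graphs.

### 1.1 Queries

We use the model of [2]. The hidden graph $G=(V,E)$ is an arbitrary simple graph, possibly disconnected, with $m$ edges and maximum degree at most $D\ge1$. Its weights are drawn once, independently, with $\Pr(w>x)=x^{-\alpha}$ for $x\ge1$. The learner knows $V$, $D$, and the constant $\alpha>0$, and must output all edges with their weights.

For a threshold $t\ge1$, the *layer* $G_t$ consists of all vertices and the edges of weight at least $t$. Let $d_t$ be its weighted distance, which is $+\infty$ between different components. There are three queries, each of unit cost.

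- **Distance query:** $q_d(u,v,t)$ returns $d_t(u,v)$.
- **Edge-weight query:** $q_w(u,v,t)$ returns $w(uv)$ if $uv$ is an edge of $G_t$, and 0 otherwise.
- **Component query:** $q_c(u,S,t)$ reports whether the component of $u$ in $G_t$ meets $S\subseteq V\setminus\{u\}$.

To *test* a pair $\{u,v\}$ means to ask $q_w(u,v,1)$.

### 1.2 Related Work

For connected unweighted graphs of bounded degree, Kannan, Mathieu, and Zhou [3] obtained $\tilde O(n^{3/2})$ distance queries, using the centers of Thorup and Zwick [9]. Buraczewski and Gawrychowski [1] improved this to $n^{4/3}(D\log n)^{O(\log\log n)}$. The algorithm of [2] applies the method of [3] at the thresholds $1,2,4,\dots$. We use both the centers and this doubling scheme. From Mathieu and Zhou [6] we take the idea of discarding pairs by the triangle inequality and testing those that remain.

Large degrees have been studied when the graph itself is random. Krivelevich and Zhukovskii [4] analyze binomial random graphs of constant diameter, where diameter two forces quadratically many queries. Stegehuis and Weedage [8] obtain nearly optimal bounds for dense random geometric graphs. In our setting an adversary chooses the graph, and only the weights are random.

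### 1.3 Our Results

Table 1 lists our results. The algorithms succeed with probability $1-n^{-\omega(1)}$, and their query counts are expectations. Both are taken over the weights and the algorithm's random choices.

**Table 1.** Query complexity with composite queries. Here $c=c(\alpha)>0$.

| Weights | Setting | Query complexity | Reference |
|---|---|---|---|
| Pareto | maximum degree $D$ | $\tilde O(D^3n^{3/2})$ | [2] |
| Pareto | maximum degree $D$ | $\tilde O(n^2(D/n)^c)$ | Theorem 15 |
| Pareto | all degrees $\Theta(D)$ | $\tilde O(m+n^{7/4})$ | Theorem 8 |
| Pareto | every graph | at least $m-1$ | Theorem 16 |
| Pareto | only the edge set is required | $\Omega(nD)$ | Theorem 17(a) |
| Unit | all degrees $\Theta(D)$, $D\ge2\sqrt n$ | $\Omega(n^2)$ | Theorem 17(b) |
| Pareto | $o(D/(\sqrt n\log n))$ distinct thresholds | $\Omega(n^2)$ | Theorem 17(c) |

Theorem 15 is the main result. Together with the lower bounds, it shows that $n^{2-\Omega(1)}$ queries suffice **if and only if** $D\le n^{1-\Omega(1)}$. The last two rows show that going polynomially beyond degree $\sqrt n$ is impossible for worst-case weights, and also impossible with logarithmically many layers. Our exponent $c$ is very small, and we have not optimized it. We do not determine the exact complexity for general graphs.

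We use two procedures. The first finds the edges at vertices of high degree. Just below its own weight, such an edge lies on many two-edge shortest paths, and the weight of the other edge identifies the middle vertex. The second finds the edges between vertices of low degree. We show that the pairs it cannot rule out are mostly explained by an unlikely near-equality between two path lengths.

## 2 Preliminaries

Throughout, $n$ is large, $L=\lceil\ln^2n\rceil$, and implicit constants may depend on $\alpha$. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$. Whatever the weights, our procedures make polynomially many queries in expectation. We may therefore ignore events of probability $n^{-\omega(1)}$ when counting queries.

The neighbor set $N(x)$, the degree $\deg x$, and the codegree $\operatorname{cod}(x,y)=|N(x)\cap N(y)|$ refer to $G$. We write $\deg_2$ and $\operatorname{cod}_2$ for their values in $G_2$. Let $B_t(v,r)=\{x:d_t(v,x)<r\}$ and $d_t(A,v)=\min_{a\in A}d_t(a,v)$. Distances are nondecreasing in $t$. The components of a layer can be found with $O(n\log n)$ component queries by binary search [5, 2].

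The Pareto density is decreasing and at most $\alpha$. On $[1,4]$ it is at least a constant $\beta>0$. For all $b$ and all $\gamma\ge0$,

$$\Pr(w\le b+\gamma\mid w>b)\le\alpha\gamma. \tag{1}$$

The next two lemmas are standard, and are proved in Appendix B.

**Lemma 1 (Typical weights).** *W.h.p. the following hold.*

*(a) All weights are below $2^L$, and any two differ by more than $e^{-L}$.*

*(b) For all distinct vertices $x,y$ and all intervals $I,J\subseteq[1,\infty)$, each of the counts*
$$|\{z\in N(x):w(xz)\in I\}|,\qquad |\{z\in N(x)\cap N(y):w(xz)\in I,\ w(zy)\in J\}|$$
*lies between $\mu/2-L$ and $2\mu+L$, where $\mu$ is its expectation.*

**Lemma 2 (Centers [9, 3]).** *Given a threshold $t$ and $1\le K\le n$, one can use $\tilde O(n^2/K)$ expected distance queries to find a set $A$ of expected size $\tilde O(n/K)$ such that, w.h.p., every cluster $\{y:d_t(z,y)<d_t(A,y)\}$, $z\in V$, has at most $K$ vertices.*

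We work in phases $j=L-1,\dots,0$, starting from $G_{2^L}$, which w.h.p. has no edges. Phase $j$ is given $G_{2^{j+1}}$ and finds $G_{2^j}$. Conditional on the edge set of $G_{2^j}$, its weights divided by $2^j$ are again independent Pareto variables. After rescaling, every phase is thus an instance of one problem.

**Definition 1.** In the *basic problem*, the learner is given $G_2$ with its weights, and must find the edges of weight less than 2, with their weights.

## 3 Edges at Vertices of High Degree

In this section we give a high-degree reconstruction (HD-R) algorithm for the basic problem. For any $k\ge L^2$, it finds every edge with an endpoint of degree at least $k$, using $\tilde O(nD+n^2/k)$ queries.

### 3.1 Description of HD-R

Suppose that the unique shortest path from $x$ to $v$ in some layer is $x,u,v$, and that $uv$ is its lighter edge. The distance first changes when the threshold passes $w(uv)$. Bisection on the threshold therefore approximates $w(uv)$, and subtraction approximates $w(xu)$. If the edge $xu$ is already known, this identifies $u$.

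When $x$ and $v$ have many common neighbors, a given path is shortest only over a short range of thresholds. We compensate by sampling such pairs more often.

**Algorithm 1: HD-R$(k)$**

1. For each ordered pair $(x,v)$ of distinct vertices, make a Poisson number of independent *probes*, with mean
$$\lambda(x,v)=L\cdot\frac{\operatorname{cod}_2(x,v)+L^2}{\deg_2v+k}.$$
2. In a probe, draw $U$ uniformly from $[0,2]$, set $t=\max\{1,U\}$, and ask for $\ell=d_t(x,v)$. If $\ell<\infty$, use bisection to find $\hat s$ within $e^{-L}/2$ of $\sup\{t'\in[t,2]:d_{t'}(x,v)=\ell\}$. Store the record $(x,v,\ell-\hat s)$.
3. While some record $(x,v,\omega)$ and some known edge $xu$, $u\ne v$, satisfy $|w(xu)-\omega|\le e^{-L}/2$, test $\{u,v\}$ and delete the record. An edge found by a test becomes known.

### 3.2 Correctness of HD-R

Fix an edge $uv$ with $\deg u\ge\max\{\deg v,k\}$, and condition on $w(uv)=s\in[1,2)$. Choose a constant $\theta\in(0,1]$ with $18\alpha^2\theta^2+3\alpha\theta\le1/10$. For $x\in N(u)\setminus\{v\}$, put
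$$\xi_x=\frac{\theta}{\sqrt{\operatorname{cod}(x,v)+L^2}},\qquad I_x=[s-\xi_x,\ s+2\xi_x].$$

**Definition 2.** The vertex $x$ is a *witness* for $uv$ if

1. $w(xu)\in(s,s+\xi_x]$;
2. $xv$ is not an edge, or has weight greater than 5; and
3. no common neighbor $z\ne u$ of $x$ and $v$ has both $w(xz)$ and $w(zv)$ in $I_x$.

**Lemma 3 (Unique path).** *If $x$ is a witness and $t\in[s-\xi_x,s]$ is a threshold, then $x,u,v$ is the unique shortest path from $x$ to $v$ in $G_t$.*

*Proof.* This path has length at most $2s+\xi_x<5$, so it is shorter than a direct edge. A path of three or more edges has length at least $3(s-\xi_x)>2s+\xi_x$, since $\xi_x<1/4$. Another two-edge path of length at most $2s+\xi_x$ would have both weights in $I_x$. ∎

**Lemma 4 (Many witnesses).** *Give each $x$ mass $1/\xi_x$. W.h.p., uniformly in $s$, the witnesses have total mass $\Omega(\deg u)$.*

*Proof.* Each mass is $O(\sqrt{\deg u})$, because both $\operatorname{cod}(x,v)$ and $L^2$ are at most $\deg u$.

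First expose the weights at $u$ and $v$. Let $P$ be the set of vertices satisfying conditions 1 and 2. The events $x\in P$ are independent and have probability at least $5^{-\alpha}\beta\xi_x$. Hence $P$ has expected mass $\Omega(\deg u)$. By the Chernoff bound, it has mass $\Omega(\deg u)$ except with probability $e^{-\Omega(\sqrt{\deg u})}\le e^{-\Omega(L)}$.

Let $Z_x$ consist of the common neighbors $z\ne u$ of $x$ and $v$ with $w(zv)\in I_x$. Again by the Chernoff bound, w.h.p. $|Z_x|\le6\alpha\xi_x\operatorname{cod}(x,v)+L$ for all $x$. The edges $xz$ with $z\in Z_x$ are still unexposed. So a vertex $x\in P$ violates condition 3 with conditional probability at most
$$3\alpha\xi_x|Z_x|\le18\alpha^2\theta^2+3\alpha\theta\le1/10.$$

Order the vertices. The events "$x$ violates condition 3 through some $z>x$" depend on disjoint sets of edges, so they are conditionally independent. By the Chernoff bound, w.h.p. they remove at most a third of the mass of $P$. The same holds for $z<x$, and the remaining vertices are witnesses. ∎

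**Theorem 5 (Correctness).** *W.h.p., HD-R finds every edge of weight less than 2 that has an endpoint of degree at least $k$.*

*Proof.* Write the edge as $uv$ with $\deg u\ge\deg v$. Call a probe of $(x,v)$ *useful* if $x$ is a witness and $U\in[s-\xi_x,s]$. By Lemma 1(b),
$$\operatorname{cod}_2(x,v)+L^2=\Omega(\operatorname{cod}(x,v)+L^2)=\Omega(\xi_x^{-2}).$$
Also $\deg_2v+k\le2\deg u$. Given the weights, the number of useful probes is Poisson. By Lemma 4, its mean is
$$\sum_{x\text{ witness}}\lambda(x,v)\frac{\xi_x}{2}=\Omega\Big(\frac{L}{\deg u}\sum_{x\text{ witness}}\frac1{\xi_x}\Big)=\Omega(L).$$
So w.h.p. every edge in question has a useful probe.

By Lemma 3, the supremum in a useful probe equals $s$. Its record $(x,v,\omega)$ therefore matches the edge $xu$, and by Lemma 1(a) it matches no other edge. The edge $xu$ is heavier than $uv$ and has an endpoint of degree at least $k$. By induction in decreasing order of weight, it is either given or found. Step 3 then finds $uv$. ∎

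### 3.3 Query Complexity of HD-R

**Lemma 6 (Cost of probing).** *HD-R makes $\tilde O(nD+n^2/k)$ queries in expectation.*

*Proof.* A probe causes $O(L)$ queries, including at most one test. Since $\sum_{x\ne v}\operatorname{cod}_2(x,v)\le D\deg_2v$, the expected number of probes is at most $L(nD+L^2n^2/k)$. ∎

For sparse layers we use the covering argument of [3, 2] with a different balance of parameters. The proof is in Appendix B.

**Lemma 7 (Sparse layers).** *For maximum degree at most $\Delta$, the basic problem can be solved w.h.p. with $\tilde O(\Delta n^{3/2})$ expected queries.*

**Theorem 8 (Nearly regular graphs).** *Suppose that all degrees lie in a known interval $[D_{\min},D]$, where $D_{\min}\ge1$. Then $G$ can be learned w.h.p. with*
$$\tilde O\big(nD+n^{7/4}\sqrt{D/D_{\min}}\big)$$
*expected composite queries. If $D=O(D_{\min})$, this is $\tilde O(m+n^{7/4})$.*

*Proof.* If $D/D_{\min}>\sqrt n$, test all pairs. Otherwise set $k=L^2n^{1/4}\sqrt{D_{\min}/D}\ge L^2$. In phase $j$, put $p=2^{-\alpha j}$. By Lemma 1(b), the degrees of $G_{2^j}$ lie between $pD_{\min}/2-L$ and $2pD+L$. If $pD_{\min}\ge4k$, they are all at least $k$, and HD-R completes the phase. Otherwise apply Lemma 7 with $\Delta=8kD/D_{\min}+L$. Both costs are within the stated bound. ∎

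## 4 Edges between Vertices of Low Degree

Two vertices of low degree may be close to vertices of any degree, so Lemma 7 does not suffice for the remaining edges. In this section we give a low-degree reconstruction (LD-R) algorithm that finds them with $\tilde O(n^2/k)$ queries, when $k$ is a small power of $n/D$.

### 4.1 Description of LD-R

Let $k\ge L^2$ be an integer, and set
$$R=500k^{1+2/\alpha},\qquad\kappa=kR,\qquad\delta=1/\lceil\kappa^{160}\rceil,\qquad K=k/\delta^2,$$
$$g_0=1/40,\qquad g_1=\kappa^{-6},\qquad g_2=\kappa^{-15}.$$
We assume that
$$\kappa^{700}\le n/D. \tag{2}$$
The algorithm uses the grid of thresholds $\mathcal T=\{1,1+\delta,\dots,2-\delta\}$ and four *scales* $\eta\in\{1/100,\ g_0/R,\ g_1/R,\ g_2/R\}$.

Each vertex learns its distances to a set of centers in every grid layer. It also learns its distances to four random sets, but only in selected layers.

**Algorithm 2: LD-R$(k)$**

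1. For each $t\in\mathcal T$, find the components of $G_t$ and apply Lemma 2 with parameter $K$. Let $A$ be the union of the resulting sets of centers. Ask for $d_t(a,v)$ for all $a\in A$, $v\in V$, and $t\in\mathcal T$. Put
$$\rho_t(v)=d_t(A,v),\qquad\sigma_t(v)=\rho_t(v)+t.$$
2. For each scale $\eta$, form $X_\eta$ by keeping each vertex independently with probability $L\eta/k$. Let $T_\eta(v)$ consist of those $t\in\mathcal T$ at which $\lfloor\eta^{-1}\ln\sigma_t(v)\rfloor$ takes some finite value for the first time. Ask for $d_t(x,v)$ for all $v\in V$, $x\in X_\eta$, and $t\in T_\eta(v)$.
3. Say that $\{u,v\}$ *survives at* $s\in\mathcal T$ if the following hold.
   - (S1) $\deg_2u\le k$ and $\deg_2v\le k$.
   - (S2) $u$ and $v$ are in the same component of $G_s$.
   - (S3) Whenever $d_{t'}(x,u)$ and $d_t(x,v)$ have been asked with $t'\le t\le s$, we have $d_{t'}(x,u)\le d_t(x,v)+s+\delta$. The same holds with $u$ and $v$ exchanged.
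4. Test every pair that survives at some $s\in\mathcal T$.

### 4.2 Correctness of LD-R

**Lemma 9 (Correctness).** *LD-R finds every edge of weight less than 2 whose endpoints both have degree at most $k$.*

*Proof.* Choose $s\in\mathcal T$ with $w(uv)\in[s,s+\delta)$. Conditions (S1) and (S2) are immediate. For $t'\le t\le s$, the edge belongs to $G_t$, so $d_{t'}(x,u)\le d_t(x,u)\le d_t(x,v)+s+\delta$. ∎

### 4.3 Query Complexity of LD-R

The work lies in counting surviving pairs. The centers will force $|\rho_s(u)-\rho_s(v)|\le\delta$ for most of them. This alone is not enough, since there are $1/\delta$ layers, and the two values may pass each other as the threshold rises. We use the sets $X_\eta$ to locate a near-equality inside a small part of the graph that seldom changes with the threshold.

We first bound three kinds of exceptions. Define
$$F(x)=\{x\}\cup\{y: d_t(z,y)<\rho_t(y)\text{ for some }z\in N(x),\ t\in\mathcal T\}.$$
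By Lemma 2, w.h.p. $|F(x)|\le1+DK/\delta$ for all $x$. If $y\notin F(x)$, then for every $t\in\mathcal T$,
$$d_t(z,y)\ge\rho_t(y)\ \text{ for all }z\in N(x),\qquad\text{and hence}\qquad d_t(x,y)\ge\sigma_t(y). \tag{3}$$

When $\rho_t(v)<\infty$, let $a_t(v)$ be a center nearest to $v$ in $G_t$. If also $v\notin A$, let $h_t(v)$ be the vertex preceding $a_t(v)$ on a shortest path from $v$, and let
$$Q_t(v)=\{x\in N(h_t(v)):w(h_t(v)x)\in[t,t+g_2]\}.$$
Let $Y(v)$ contain, for every $t\in\mathcal T$, the vertices $a_t(v)$ and $h_t(v)$ when defined, and the $\lceil\kappa/g_2\rceil$ vertices nearest to $v$ in $G_t$ (or its whole component, if that is smaller). In particular, $v\in Y(v)$. All ties in these definitions are broken by a fixed rule.

**Definition 3.** The vertex $u$ is *related to* $v$ if $u\in F(x)$ for some $x\in Y(v)$, or for more than a quarter of the vertices $x$ of some $Q_t(v)$. A pair is *related* if either vertex is related to the other.

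**Lemma 10 (Related pairs).** *W.h.p. there are $O(n^2/k)$ related pairs.*

*Proof.* We have $|Y(v)|=O(\kappa^{16}/\delta)$. By double counting, each $Q_t(v)$ accounts for at most $4\max_x|F(x)|$ vertices. So the number of vertices related to $v$ is $O(DK\kappa^{16}/\delta^2)=O(Dk\kappa^{656})$. By (2), this is $O(n/k)$. ∎

**Definition 4.** A vertex $v$ is *remote* if, for some $t\in\mathcal T$, the ball $B_t(v,R/2)$ has fewer than $100k$ vertices and is not the whole component of $v$ in $G_t$.

**Lemma 11 (Remote vertices).** *Each vertex is remote with probability at most $100/k$.*

*Proof.* Expose only the truncated weights $\min\{w,2\}$. Grow a tree from $v$ for up to $100k$ steps, always adding a leaving edge of largest truncated weight. Each chosen edge has weight above $2k^{2/\alpha}$ with conditional probability at most $k^{-2}$. With probability at least $1-100/k$, none does.

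For every $t\le2$, the tree uses only edges of $G_t$ until it has exhausted the component of $v$ in $G_t$. So either this whole component or at least $100k$ of its vertices lie within distance $200k^{1+2/\alpha}<R/2$ of $v$ in $G_t$. ∎

**Definition 5.** Fix distinct vertices $u,v$ and a number $\Lambda\ge1$. The *$\Lambda$-value* of $z$ in $G_t$ is the least length of a path in $G_t$ from $u$ or $v$ to $z$ on which every vertex except possibly $z$ has degree at most $\Lambda$ in $G$. List the vertices of finite value in increasing order of value. The pair $\{u,v\}$ is *$(\Lambda,M,\gamma)$-tied* if, for some $t\in\mathcal T$, two of the first $M$ listed vertices, both different from $u$ and $v$, have values within $\gamma$.

The next bound depends only logarithmically on the number of layers.

**Lemma 12 (Ties).** *A fixed pair is $(\Lambda,M,\gamma)$-tied with probability $O(\Lambda^2M^3\gamma\log(1/\delta))$.*

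*Proof.* First fix $t$, and generate the list by Dijkstra's algorithm, expanding only vertices of degree at most $\Lambda$. Almost surely the positive values are distinct. For $3\le i<M$, condition on the first $i$ vertices, their values, and the edges by which they were reached. Let $\ell$ be the last of these values.

At most $M\Lambda$ edges lead from a listed vertex of degree at most $\Lambda$ to an unlisted vertex. For such an edge at a vertex of value $\ell-b$, the conditioning says only that its weight is not in $[t,b]$. This event contains $\{w>b\}$. By (1), the weight lies in $(b,b+\gamma]$ with conditional probability at most $\alpha\gamma$. So the next value is within $\gamma$ of $\ell$ with probability at most $\alpha M\Lambda\gamma$. Summing over $i$, layer $t$ has a tie with probability at most $\alpha M^2\Lambda\gamma$.

Now let $t=1+j\delta$ with $j\ge1$, and condition on $G_t$ with its weights. Since the density is decreasing, each edge outside $G_t$ has weight in $[t-\delta,t)$ with probability at most $1/j$. Consider the at most $M\Lambda$ edges incident to those of the first $M$ listed vertices that have degree at most $\Lambda$. If none has weight in $[t-\delta,t)$, the first $M$ entries and their values are the same in $G_{t-\delta}$. Hence $t$ is the *smallest* threshold with a tie with probability at most $\alpha M^2\Lambda\gamma\cdot M\Lambda/j$. Sum over $j$ and add the term for $t=1$. ∎

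The sets $X_\eta$ are independent of the weights and of $A$. Given polynomially many sets determined by the weights and $A$, w.h.p. $X_\eta$ meets every one that has at least $k/\eta$ vertices. We apply this to the sets of $\lceil k/\eta\rceil$ vertices nearest to a vertex in a grid layer, and to the sets $Q'$ in the proof of Lemma 14. For the next two lemmas we assume these events and the conclusions of Lemmas 1 and 2.

**Lemma 13 (Small balls).** *Let $\{u,v\}$ be an unrelated pair that survives at $s$. Then $S=\max\{\sigma_s(u),\sigma_s(v)\}$ is finite, and*
$$|\rho_t(u)-\rho_t(v)|\le s+\delta-t\qquad(t\in\mathcal T,\ t\le s). \tag{4}$$
*Let $\eta$ be a scale, let $g\ge\max\{\eta S,\delta\}$, and let $r\in\mathcal T\cap[s-2g,s]$. The following hold, also with $u$ and $v$ exchanged.*

*(a) There is $t\in\mathcal T\cap[r-2g,r]$ such that $\sigma_t(u)\ge\sigma_r(v)-6g$, and $d_t(x,u)\le d_r(x,v)+s+\delta$ for all $x\in X_\eta$.*

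*(b) $|B_r(v,\rho_r(v)-9g)|<k/\eta$.*

*Proof.* Since $u\notin F(v)$, (3) and (S2) give $\sigma_s(u)\le d_s(v,u)<\infty$, and likewise for $v$. For $x=a_t(v)$, (3) and (S3) give
$$\rho_t(u)+t\le d_t(x,u)\le\rho_t(v)+s+\delta.$$
By symmetry, (4) follows.

(a) Let $r'$ be the largest element of $T_\eta(v)$ not exceeding $r$. Then $\sigma_{r'}(v)\ge e^{-\eta}\sigma_r(v)\ge\sigma_r(v)-g$. As $\rho$ is nondecreasing in the threshold, this also gives $r-r'\le g$. Let $t$ be the largest element of $T_\eta(u)$ not exceeding $r'$. In the same way, $\sigma_t(u)\ge\sigma_{r'}(u)-g$ and $r'-t\le g$. By (4), $\sigma_{r'}(u)\ge\sigma_{r'}(v)-4g$. These bounds give the first inequality. The second follows from (S3), applied to $t\le r'$, and from $d_{r'}\le d_r$.

(b) Otherwise the ball contains the $\lceil k/\eta\rceil$ vertices nearest to $v$. One of them, $x$, lies in $X_\eta$, and it also lies in $Y(v)$. By (a) and (3),
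$$d_r(x,v)\ge\sigma_t(u)-s-\delta\ge\sigma_r(v)-6g-s-\delta\ge\rho_r(v)-9g.$$
So $x$ is outside the ball, a contradiction. ∎

We can now describe the surviving pairs. Put $\Lambda_i=8\kappa/(\beta g_i^2)$ for $i=0,1,2$, so that
$$\Lambda_0=\Theta(\kappa),\qquad\Lambda_1=\Theta(\kappa^{13}),\qquad\Lambda_2=\Theta(\kappa^{31}).$$

**Lemma 14 (Survivors are tied).** *Let $\{u,v\}$ be an unrelated pair that survives at $s$, and suppose that neither vertex is remote or belongs to $A$. Then the pair is $(\Lambda_2,81\kappa\Lambda_2,\delta)$-tied or $(\Lambda_0,80\kappa,11g_1)$-tied.*

*Proof.* We first show that $S\le R$. Suppose that $S=\sigma_s(v)>R$. Apply Lemma 13(b) with $\eta=1/100$, $g=S/100$, and $r=s$. The ball has radius at least $0.91S-2>R/2$, has fewer than $100k$ vertices, and omits $a_s(v)$. Thus $v$ is remote, a contradiction.

We may therefore apply Lemma 13 with $g=g_i$ and $\eta=g_i/R$. For $y\in\{u,v\}$ and $r\in\mathcal T\cap[s-2g_i,s]$, the ball $B_r(y,\rho_r(y)-9g_i)$ has fewer than $\kappa/g_i$ vertices. By Lemma 1(b), a vertex of degree at least $\Lambda_i$ has at least $\kappa/g_i$ edges with weights in $[r,r+g_i]$. Their other ends cannot all lie in this ball. Hence
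$$\deg z\ge\Lambda_i\quad\Longrightarrow\quad d_r(y,z)\ge\rho_r(y)-r-10g_i. \tag{5}$$
In particular, for $y\in\{u,v\}$ and $r\in\mathcal T\cap[s-2g_0,s]$,
$$|B_r(y,\rho_r(y)-1/4)|<40\kappa, \tag{6}$$
$$\deg z<\Lambda_0\quad\text{for all }z\in B_r(y,\rho_r(y)-r-1/4). \tag{7}$$
Note also that $d_s(y,h_s(y))\le\rho_s(y)-s$.

*Case 1: both $h_s(u)$ and $h_s(v)$ have degree at most $\Lambda_2$.* The centers $a_s(u)$ and $a_s(v)$ are distinct by (3), and they differ from $u$ and $v$. On the shortest path from $y$ to $a_s(y)$, every vertex before $h_s(y)$ has degree below $\Lambda_0$, by (7). So the $\Lambda_2$-values of both centers in $G_s$ lie between $\min_y\rho_s(y)$ and $\max_y\rho_s(y)$. By (4), they differ by at most $\delta$.

Consider any vertex other than $u,v$ of value at most $\max_y\rho_s(y)$. Its predecessor has degree at most $\Lambda_2$ and lies in one of the two balls in (6), with $r=s$. There are at most $80\kappa\Lambda_2$ such vertices. So the pair is $(\Lambda_2,81\kappa\Lambda_2,\delta)$-tied.

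*Case 2: without loss of generality, $h=h_s(v)$ has degree greater than $\Lambda_2$.* We will find a second vertex of large degree whose distance from $u$ nearly equals that of $h$ from $v$.

Write $g=g_2$, $\eta=g/R$, and $Q=Q_s(v)$. By Lemma 1(b),
$$|Q|\ge\beta g\deg h/4\ge2\kappa/g.$$
Take $t\in[s-2g,s]$ from Lemma 13(a) with $r=s$. Every $x\in Q$ has $d_s(x,v)\le\rho_s(v)+g$, so
$$d_t(x,u)\le\sigma_s(v)+2g\le\rho_t(u)+t+8g\qquad(x\in Q\cap X_\eta). \tag{8}$$
Let $Z=\{z:d_t(u,z)\le\rho_t(u)+8g\}$. Since $h\in Y(v)$, (3) shows that $h\notin Z$. Let $Q'$ consist of the vertices $x\in Q$ such that $u\notin F(x)$ and $x$ has no edge to $Z$ with weight in $[t,t+8g]$. This set is determined by $u,v,s,t$, the weights, and $A$.

We claim that $Q'$ is disjoint from $X_\eta$. Suppose that $x\in Q\cap X_\eta$ and $u\notin F(x)$. Let $z$ follow $x$ on a shortest path to $u$ in $G_t$. We have $w(xz)\ge t$, and $d_t(z,u)\ge\rho_t(u)$ by (3). Now (8) gives $z\in Z$ and $w(xz)\le t+8g$, so $x\notin Q'$.

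It follows that $|Q'|<k/\eta=\kappa/g\le|Q|/2$. Since the pair is unrelated, at most a quarter of the vertices $x\in Q$ have $u\in F(x)$. So at least a quarter have an edge to $Z$ with weight in $[t,t+8g]$. By Lemma 1(b), applied to $h$ and $z\ne h$, a single $z\in Z$ accounts for at most
$$16\alpha^2g^2\deg h+L=O(g|Q|)$$
of them. Therefore $|Z|=\Omega(1/g)$.

Put $\ell=\rho_t(u)-t$. Each vertex of $Z\setminus\{u\}$ has a neighbor within distance $\ell+8g$ of $u$ in $G_t$. By (6), there are fewer than $40\kappa$ vertices within that distance. One of them, $h'$, has degree $\Omega(1/(g\kappa))=\Omega(\kappa^{14})$, which exceeds $\Lambda_1$. We have $h'\ne h$ because $h'\in Z$. Neither $h$ nor $h'$ is $u$ or $v$, whose degrees are $O(k)$ by (S1) and Lemma 1(b).

It remains to compare their $\Lambda_0$-values in $G_t$. By (4), $|\rho_t(v)-\rho_t(u)|\le3g$. We have $d_t(u,h')\le\ell+8g$, and
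$$d_t(v,h)\le d_s(v,h)\le\sigma_s(v)-2s\le\sigma_t(u)+6g-2t=\ell+6g.$$
By (7), all earlier vertices on these two shortest paths in $G_t$ have degree below $\Lambda_0$. So both values are at most $\ell+8g$. By (5) with $i=1$, both are at least $\ell-3g-10g_1$. Thus they differ by at most $11g_1$. Finally, every vertex of value at most $\ell+8g$ lies in one of the two balls in (6), with $r=t$. So the pair is $(\Lambda_0,80\kappa,11g_1)$-tied. ∎

**Theorem 15 (Query complexity).** *Let $c=\alpha/(1400(\alpha+1))$. Every graph of maximum degree at most $D$ with independent Pareto weights can be learned w.h.p. using $\tilde O(n^2(D/n)^c)$ expected composite queries.*

*Proof.* Recall that $\kappa=500k^{2+2/\alpha}$. If $k=L^2$ violates (2), then $(n/D)^c=O(L^2)$, and testing all pairs meets the bound. Otherwise let $k$ be the largest integer satisfying (2), so that $k=\Theta((n/D)^c)$. In each phase, run HD-R and LD-R. By Theorem 5 and Lemma 9, they find all edges of the phase w.h.p.

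HD-R costs $\tilde O(nD+n^2/k)=\tilde O(n^2/k)$. In LD-R, the expected size of $A$ is $\tilde O(n/(K\delta))=\tilde O(n\delta/k)$, so Step 1 costs $\tilde O(n^2/k)$. By Lemma 1(a), every finite $\sigma_t(v)$ lies in $[1,n2^L+2]$, so $|T_\eta(v)|=O(L/\eta)$. Step 2 therefore costs $\tilde O(n^2/k)$ as well.

By Lemmas 10 and 11, the expected number of pairs that are related, contain a remote vertex, or meet $A$ is $\tilde O(n^2/k)$. Every other surviving pair is tied as in Lemma 14. By Lemma 12, a fixed pair is so tied with probability
$$\tilde O\big(\kappa^3\Lambda_2^5\,\delta+\kappa^5g_1\big)=\tilde O\big(\kappa^{158}\delta+\kappa^{-1}\big)=\tilde O(1/k).$$
Thus Step 4 makes $\tilde O(n^2/k)$ tests in expectation. There are $L$ phases, and the theorem follows. ∎

## 5 Conclusion

With Pareto weights, composite queries improve on exhaustive search for every graph of degree up to $n/\operatorname{polylog}(n)$. With unit weights they fail to do so at degree $2\sqrt n$. For dense, nearly regular graphs, a polylogarithmic number of queries per edge is enough.

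The main remaining problem is the gap between $\Omega(nD)$ and Theorem 15. Do $\tilde O(nD)$ queries suffice for all graphs when $D\ge\sqrt n$? Theorem 8 proves this only for nearly regular graphs with $D\ge n^{3/4}$.

## Appendix A: Lower Bounds

In this appendix the learner may also be told the maximum weight, as in [2].

**Theorem 16 (One query per edge).** *For every graph with Pareto weights, the probability that an algorithm outputs all weights correctly after fewer than $m-1$ queries is zero, even if it knows $E$.*

*Proof.* Fix the algorithm's random choices. Each answer is $0$, $1$, $+\infty$, or the total weight of a path. Classify the runs with at most $m-2$ queries by the constant or path giving each answer, and by the edge of maximum weight. There are finitely many classes.

Within a class, the output is determined by at most $m-1$ fixed linear forms in the $m$ weights. Take a nonzero vector in their common kernel. Any line in that direction contains at most one weight vector of the class on which the output is correct. By Fubini's theorem, these weight vectors form a null set. ∎

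The remaining bounds hide a single edge. Part (a) adapts the star example of [7, 3], and part (b) is the familiar diameter-two obstruction; see [4].

**Theorem 17 (Hidden edges).** *Consider algorithms that output the correct edge set with probability $1-o(1)$ on every graph of maximum degree at most $D$.*

*(a) With Pareto weights and $2\le D<n$, they need $\Omega(nD)$ expected queries.*

*For the next two parts, let $n=r^2b$ and $D=2rb$ for integers $r\ge2$ and $b\ge1$. Both hold even if all degrees are promised to be $\Theta(D)$.*

*(b) With unit weights, they need $\Omega(n^2)$ expected queries.*

*(c) With Pareto weights, they need $\Omega(n^2)$ expected queries if they use only $o(D/(\sqrt n\log n))$ distinct thresholds.*

*Proof.* In each part we specify a graph $H$ and a set $\mathcal P$ of non-edges. Choose $uv\in\mathcal P$ uniformly. Run the algorithm on $H$ and on $H+uv$, with the same random choices and the same weights on $H$. If it makes $o(|\mathcal P|)$ expected queries on $H$, it asks a distance or edge-weight query about $\{u,v\}$ with probability $o(1)$. It suffices to show that, with probability $\Omega(1)$, the new edge changes neither the maximum weight nor any other answer in the run on $H$. The two runs then agree with probability $\Omega(1)$, and when they agree one of them is wrong.

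(a) Let $H$ consist of $\lfloor n/(D+1)\rfloor$ stars with $D$ leaves each, together with isolated vertices. Let $\mathcal P$ be the $\Omega(nD)$ pairs of leaves with a common center $z$. With constant probability, $w(uv)$ is less than both $w(zu)$ and $w(zv)$, and these are less than 2. Then every layer containing $uv$ contains $zu$ and $zv$. Any path through $uv$, other than the edge itself, can be shortened using one of them. So no other answer changes.

(b) Let $H$ have vertex set $[r]\times[r]\times[b]$, with distinct vertices adjacent when they agree in the first or the second coordinate. It is regular of degree $(2r-1)b-1$ and has diameter two. Let $\mathcal P$ be its set of non-edges, of which there are at least $n^2/8$. Adding a unit edge changes only the distance between its ends.

(c) Use the same $H$ and $\mathcal P$, and put $\xi=2\sqrt{L/b}/\beta$. Since $\sqrt b=D/(2\sqrt n)$, the algorithm uses $o(1/\xi)$ thresholds, and we may assume $\xi=o(1)$. Any two vertices have at least $b$ common neighbors. By Lemma 1(b), w.h.p. every layer $H_t$ with $1\le t\le2$ has all distances at most $2t+2\xi$.

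With constant probability, $s=w(uv)$ is less than 2. The new edge then changes neither the components of any layer nor the maximum weight. It is absent for $t>s$. For $t\le s-2\xi$, any path through it with two or more edges has length at least $s+t\ge2t+2\xi$. Finally, the run on $H$ is independent of $s$, so it uses a threshold in $[s-2\xi,s]$ with probability $o(1)$. ∎

## Appendix B: Deferred Proofs from Sections 2 and 3

*Proof of Lemma 1.* Part (a) fails with probability at most $n^22^{-\alpha L}+2\alpha n^4e^{-L}$. Each count in (b) is binomial. By the Chernoff bound, it lies in $[\mu/2-L/2,\ 2\mu+L/2]$ except with probability $e^{-\Omega(L)}$. Take a union bound over the vertices and over the intervals whose endpoints are $(i/n)$-quantiles of the weight distribution. Arbitrary intervals can be approximated from inside and outside by these, changing $\mu$ by at most 4. ∎

*Proof of Lemma 2.* Start with $A=\emptyset$ and $W=V$, and perform up to $L$ rounds, stopping if $W$ is empty. In a round, add each vertex of $W$ to $A$ with probability $p=\min\{1,8n/(K|W|)\}$, and ask for all distances from the new centers. Then estimate the cluster size of each $z\in W$ from $\lceil nL/K\rceil$ random vertices, and remove $z$ from $W$ if the estimate is below $3K/4$. W.h.p., all vertices with clusters smaller than $K/2$ are removed, and none with clusters larger than $K$. Clusters only shrink as $A$ grows.

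For each $y$, the expected number of vertices of $W$ strictly closer to $y$ than every new center is at most $1/p$, and it is zero if $p=1$. So the clusters of $W$ have expected total size at most $K|W|/8$. In expectation, at most $|W|/4$ of them have size at least $K/2$. Hence w.h.p. $W$ is empty after $L$ rounds. Each round adds at most $8n/K$ centers and makes $\tilde O(n^2/K)$ queries, in expectation. ∎

*Proof of Lemma 7.* If $\Delta>\sqrt n$, test all pairs. Otherwise find the components of $G$, apply Lemma 2 with $t=1$ and $K=\sqrt n/\Delta$, and ask for all distances from $A$. Test each pair $u,v$ in a common component such that $|d_1(a,u)-d_1(a,v)|<2$ for every center $a$ in that component. Every edge of weight less than 2 is tested.

A component without centers lies in one cluster, so such components contribute at most $nK$ tests. For any other tested pair, assume $d_1(A,u)\le d_1(A,v)$, and let $a$ be a fixed center nearest to $u$. Then $d_1(a,v)<d_1(A,v)+2$. Either $v$ is within one edge of $a$, or it lies in the cluster of the vertex two edges along a shortest path from $a$ to $v$. This leaves $O(\Delta^2K)$ choices of $v$ for each $u$. The total is $\tilde O(n^2/K+n\Delta^2K)=\tilde O(\Delta n^{3/2})$. ∎
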